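# How Many Basis Matrices Does the Quadratic Inference Function Need for Transformed Responses?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The transformation method for longitudinal dimension reduction fits a quadratic inference function to several transformations of the response with one set of basis matrices, although each transformation changes the correlation structure. We determine how many matrices this requires. We assume an identity working link, $T$ equally spaced visits, a response driven by Gaussian AR-1 processes with coefficients in $[0,\rho]$, and irrelevant covariates independent of these processes. Full efficiency for all transformations takes exactly $\lfloor (T+1)^2/4\rfloor$ matrices. For stationary covariates, the best worst-case efficiency of $m$ matrices tends to $1-\delta_m^2$ as $T\to\infty$, where $\delta_m$ solves the elliptic modular equation of degree $m$ for $\rho$. Explicit bases attain this limit. For a small fixed loss their size grows like $\log\{1/(1-\rho)\}$, whereas banded bases need at least order $1/(1-\rho)$ matrices. For irrelevant covariates with arbitrary serial dependence and fixed $\rho$, a loss of at most $\epsilon$ takes order $\min\{T,\log(1/\epsilon)\}^2$ matrices.

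*Key words and phrases:* Central subspace, minimax efficiency, quadratic inference function, transformation method, working correlation, Zolotarev number.

## 1. Introduction

Repeated measurements on a subject are correlated, and a regression estimator can be much improved by weighting them properly. The quadratic inference function (QIF; Qu, Lindsay, and Li (2000)) does this without estimating correlation parameters. It uses a fixed list of basis matrices and is efficient when their span contains the inverse correlation matrix. Each matrix adds $p$ moment conditions, so the list has to be short.

Bi and Qu (2015) brought the QIF to sufficient dimension reduction. They fit it to several transformations of the response and combine the fitted coefficient vectors to estimate the central subspace. Their efficiency argument assumes that the basis represents the inverse correlation of the transformed response. This is harmless for exchangeable data, which remain exchangeable after any transformation. Serial correlation behaves differently, since a nonlinear function of an AR-1 process is generally not AR-1. One may therefore ask how well a single basis can serve all transformations, and which basis does best.

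Existing work on the choice of weights includes bounds for one misspecified weight matrix (Watson (1955)), data-dependent bases (Qu and Lindsay (2003)), simulation studies of misspecified bases (Pilla and Loader (2005)), consistent selection from a class containing the truth (Zhou and Qu (2012)), and variance minimization within a working model (Young and Shah (2024)). To our knowledge, none gives the best guarantee available from a basis of a given size under serial correlation.

In this paper we answer the question for responses driven by Gaussian AR-1 processes with coefficients in $[0,\rho]$, observed at $T$ equally spaced visits. The three matrices of the usual AR-1 basis must be replaced by $\lfloor (T+1)^2/4\rfloor$ if no efficiency is to be lost. Near efficiency is far cheaper. For stationary covariates and $T\to\infty$, the minimax efficiency $\mathcal E_m$ of $m$ matrices has a closed form, which satisfies
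$$
\mathcal E_1=1-\rho^2,\qquad \mathcal E_{2m}=\frac{4\sqrt{\mathcal E_m}}{(1+\sqrt{\mathcal E_m})^2}. \tag{1.1}
$$
At $\rho=0.95$ the limiting guarantee is 32% for the usual AR-1 basis and 99% for four optimal matrices. We also solve the problem when the basis must contain the identity. For finite $T$ and nonstationary covariates we find the order of the required size.

The proofs draw on rational approximation. The extremal functions are Zolotarev's (Akhiezer (1990)), in the form of Chebyshev–Blaschke products (Ng and Tsang (2015)). Approximating Stieltjes functions through the Cauchy kernel is established practice in numerical linear algebra (Oseledets (2007); Massei and Robol (2021)). Moussa (2019) proved that the Zolotarev number is the smallest relative error of a separable approximation to that kernel. Inequality (A.6) is a dual form of his result, which we prove directly because we also need a constrained version. Our contribution is the reduction of the statistical problem to this one, the resulting efficiencies and bases, and the results for finite $T$.

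Section 2 sets up the model and the efficiency criterion, and Section 3 states the results. Section 4 describes the construction in practice, Section 5 tabulates the guarantees, and Section 6 discusses their scope. All proofs are in the Appendix.

## 2. Quadratic Inference Function for Transformed Responses

For one subject, let $X$ be the $p\times T$ covariate matrix and $Y=(Y_1,\ldots,Y_T)'$ the response. Let the $p\times d$ matrix $B$, $d<p$, span the central subspace, and complete it to a nonsingular matrix $(B,B_0)$. Write $Z=B'X$, with columns $Z_t$, and $U=B_0'X$. We call $U$ the irrelevant covariates. Fix $0<\rho<1$ and assume the following.

**(C1)** $U$ is independent of $(Z,Y)$, has mean zero, and $\mathrm E(UU')$ is finite and positive definite.

**(C2)** $Y_t=F(Z_t,\zeta_t)$, where the sequences $(Z_t)$ and $(\zeta_t)$ are independent and $\mathrm{Var}(Z_t)$ is nonsingular. Each sequence is a fixed linear image of finitely many independent, centered, stationary Gaussian AR-1 sequences with coefficients in $[0,\rho]$.

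These conditions imply the linearity condition. The function $F$ is arbitrary, so $Y_t$ may be discrete.

A transformation $h$ acts on each $Y_t$ and is assumed to satisfy $\mathrm Eh(Y_t)=0$ and $\mathrm Eh^4(Y_t)<\infty$. With the identity link and symmetric basis matrices $M_0,\ldots,M_{m-1}$, the QIF is the generalized method of moments criterion (Hansen (1982)) for
$$
g(b)=\big(XM_j\{h(Y)-X'b\}\big)_{j=0}^{m-1}.
$$
Only the span $\mathcal M$ of the basis matters. Put
$$
\gamma=B\,\mathrm{Var}(Z_t)^{-1}\mathrm E\{Z_th(Y_t)\},\qquad e=h(Y)-X'\gamma,\qquad V=\mathrm E(ee'),
$$
and exclude the trivial case $e=0$. Let $\Gamma_r=(r^{|t-t'|})$ be the AR-1 correlation matrix, with $\Gamma_0=I$, and define
$$
\mathcal V=\Big\{\int_{[0,\rho]}\Gamma_r\,d\nu(r):\ \nu\text{ a finite nonzero measure}\Big\}.
$$

The QIF estimator $\hat\gamma$ leaves the central subspace only through its coefficient on $U$. We measure its precision by the corresponding block $\mathcal I$ of the information matrix $\mathrm E(\dot g)'\mathrm{Var}(g)^{-}\mathrm E(\dot g)$. Under the usual regularity conditions, $\mathcal I^{-1}$ is the asymptotic covariance of that coefficient as the number of subjects grows.

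**Lemma 1.** *Under (C1) and (C2), $\mathrm Eg(\gamma)=0$, $V\in\mathcal V$, and the information matrix is block diagonal in $(Z,U)$. Moreover $\mathcal I\le\mathcal I^*=\mathrm E(UV^{-1}U')$, with equality if $V^{-1}\in\mathcal M$. For $c\ne0$ and $R=\mathrm E(U'cc'U)$,*
$$
1-\frac{c'\mathcal Ic}{c'\mathcal I^*c}\ \le\ L(\mathcal M;V,R):=\min_{M\in\mathcal M}\frac{\mathrm{tr}\{R(M-V^{-1})V(M-V^{-1})\}}{\mathrm{tr}(RV^{-1})}, \tag{2.1}
$$
*with equality if $p=d+1$. Every $V\in\mathcal V$ and nonzero $R\ge0$ occur together in some model with $p=2$ and $d=1$.*

Thus the moment conditions are valid even when the identity link is wrong. We call $L$ the *loss* and $1-L$ the *efficiency*. The benchmark $\mathcal I^*$ is what a basis tailored to $h$ would achieve.

Let $L_T^{\rm all}(\mathcal M)$ be the supremum of $L$ over $V\in\mathcal V$ and nonzero $R\ge0$. Let $L_T^{\rm st}(\mathcal M)$ be the supremum when $R$ is also Toeplitz, which corresponds to stationary $U$. By Lemma 1, these are the exact worst cases over models and transformations.

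A useful special case is the linear model
$$
Y_t=(Z_t+\zeta_t)/\sqrt2,\qquad p=2,\quad d=1, \tag{2.2}
$$
where $Z_t$ and $\zeta_t$ are standard AR-1 sequences with coefficient $\rho$. If $h=\sum_{j\ge1}c_jH_j$ in orthonormal Hermite polynomials, Mehler's formula gives
$$
V=\tfrac12c_1^2\,\Gamma_\rho+\sum_{j\ge2}c_j^2\,\Gamma_{\rho^j}. \tag{2.3}
$$
The *usual AR-1 basis* consists of $I$, the matrix with ones on the two diagonals next to the main one, and the corner matrix $\mathrm{diag}(1,0,\ldots,0,1)$. Its span contains $\Gamma_\rho^{-1}$, so it loses nothing in (2.2) when $h$ is linear.

## 3. Basis Matrices for All Transformations

### 3.1. Full efficiency

Let $J$ be the matrix that reverses the order of the visits. A matrix $M$ is centrosymmetric if $JMJ=M$.

**Theorem 1.** *In model (2.2) with $R$ nonsingular, the loss is zero for all polynomial transformations of degree at most $T$ if and only if $\mathcal M$ contains every symmetric centrosymmetric matrix. These matrices form a space of dimension $\lfloor(T+1)^2/4\rfloor$, and that space has $L_T^{\rm all}=0$.*

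With $T=20$, full efficiency takes 110 matrices. We therefore turn to bases that lose a little.

### 3.2. Efficiency of rational bases

Write $\mathsf T(\varphi)$ for the $T\times T$ Toeplitz matrix whose entries are the Fourier coefficients $\hat\varphi_{t-t'}$ of an even function $\varphi(\omega)$. Put $y=\cos\omega$ and $\ell_r(y)=1+r^2-2ry$. Then $\Gamma_r=\mathsf T(f_r)$ with $f_r=(1-r^2)/\ell_r$.

Given $r_1,\ldots,r_m\in[0,\rho]$, not necessarily distinct, let $D=\prod_j\ell_{r_j}$ and
$$
\mathcal G=\{\ell_\rho P/D:\ P\text{ a polynomial in }y,\ \deg P\le m-1\},\qquad
\mathcal M(r_1,\ldots,r_m)=\{\mathsf T(\varphi):\varphi\in\mathcal G\}.
$$
This family includes three cases of interest.

1. If the $r_j$ are distinct and positive, partial fractions show that a basis is
$$
I-\theta_j\Gamma_{r_j},\qquad \theta_j=\frac{(\rho-r_j)(1-\rho r_j)}{\rho(1-r_j^2)},\qquad j=1,\ldots,m. \tag{3.1}
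$$
2. If in addition $r_m=\rho$, a basis is $I,\Gamma_{r_1},\ldots,\Gamma_{r_{m-1}}$.
3. The choice $(0,\ldots,0,\rho)$ gives the *banded basis*, the zero-one matrices of lags $0,\ldots,m-1$.

Define
$$
\mathcal B(z)=\prod_{j=1}^m\frac{z-r_j}{1-r_jz},\qquad
\delta(r)=\frac{2\mathcal B(r)}{1+\mathcal B(r)^2},\qquad
\delta=\max_{0\le r\le\rho}|\delta(r)|<1. \tag{3.2}
$$

**Theorem 2.** *For fixed $\rho$ and $r_1,\ldots,r_m$,*
$$
L_T^{\rm st}\{\mathcal M(r_1,\ldots,r_m)\}=\delta^2+O(1/T).
$$
*This remains true if the corner matrix is added to the basis. It also remains true if the supremum is restricted to polynomial transformations in model (2.2).*

The proof shows that the least favorable covariance is a combination of $\Gamma_\rho$ and $I$. In this sense no transformation is worse than adding measurement error.

**Corollary 1.** *For stationary covariates and $T\to\infty$, the following hold.*

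*(i) The worst-case efficiency of the usual AR-1 basis tends to $4(1-\rho^2)/(2-\rho^2)^2$.*

*(ii) The limiting worst-case loss of the banded basis with $m$ matrices is at least $\rho^{4m-2}/9$.*

*(iii) In model (2.2) with $h(Y_t)=\mathrm{sign}(Y_t)$ and $\rho\ge1/2$, the upper limit of the worst-case efficiency of the usual AR-1 basis is at most $C(1-\rho)^{3/8}$, for an absolute constant $C$.*

Part (iii) shows that the difficulty is not confined to unusual transformations. Dichotomizing the response already drives the guarantee to zero as $\rho\to1$.

### 3.3. Minimax efficiency

Let $K(k)$ be the complete elliptic integral of the first kind with modulus $k$, and let $\mathrm{sn}(\cdot\,;k)$ be the Jacobi sine. The function
$$
\mu(k)=\frac{\pi}{2}\,\frac{K(\sqrt{1-k^2})}{K(k)}
$$
decreases from $\infty$ to $0$ on $(0,1)$. Define $\delta_m(k)$ by the modular equation, and define nodes $r_j(k)$:
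$$
\mu\{\delta_m(k)\}=m\,\mu(k),\qquad
r_j(k)=k\,\mathrm{sn}^2\Big(\frac{2j-1}{2m}K(k);k\Big),\quad j=1,\ldots,m. \tag{3.3}
$$

**Theorem 3.** *There is a constant $C$, depending only on $\rho$, for which the following hold.*

*(a) For every $T$, every space $\mathcal M$ of dimension at most $m$ has*
$$
L_T^{\rm st}(\mathcal M)\ge\delta_m(\rho)^2-C/T.
$$
*For fixed $m$, the basis (3.1) with $r_j=r_j(\rho)$ has $L_T^{\rm st}=\delta_m(\rho)^2+O(1/T)$.*

*(b) There is $\tilde\rho\in(\rho,1)$ with $r_m(\tilde\rho)=\rho$. Every space of dimension at most $m$ that contains $I$ has*
$$
L_T^{\rm st}(\mathcal M)\ge\delta_m(\tilde\rho)^2-C/T.
$$
*For fixed $m$, the basis $I,\Gamma_{r_1(\tilde\rho)},\ldots,\Gamma_{r_{m-1}(\tilde\rho)}$ has $L_T^{\rm st}=\delta_m(\tilde\rho)^2+O(1/T)$.*

*Both lower bounds hold already for polynomial transformations in model (2.2).*

The competing matrices need not be Toeplitz and may depend on $T$ and $\rho$. The limiting minimax efficiency is thus $\mathcal E_m=1-\delta_m(\rho)^2$, and Landen's transformation gives (1.1). Part (b) covers the convention $M_0=I$. It shows that the best companions of the identity are AR-1 correlation matrices themselves, at suitably spread coefficients.

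### 3.4. Arbitrary covariates and cluster sizes

The first and last visits matter when $T$ is small or $U$ is not stationary. They can be handled by a number of extra matrices that does not depend on $T$. The same construction accommodates *subject effects*, meaning that AR-1 coefficients equal to one are also allowed in (C2). In that case $V=V_0+\tau\mathbf 1\mathbf 1'$ with $\tau\ge0$, and we assume $V_0\in\mathcal V$.

Let $u_r=(r,r^2,\ldots,r^T)'$ and $u_j^\pm=u_{r_j}\pm Ju_{r_j}$. Enlarge (3.1) by all matrices $vw'+wv'$ for which $v$ and $w$ both belong to $\{\mathbf 1,u_1^+,\ldots,u_m^+\}$ or both belong to $\{u_1^-,\ldots,u_m^-\}$. The enlarged basis has $m^2+3m+1$ members.

**Theorem 4.** *(a) Let $r_1,\ldots,r_m\in(0,\rho]$ be distinct, with $\delta$ as in (3.2). The enlarged basis has loss at most $\delta^2$ for every $T$, every $R$ and every transformation, with or without subject effects.*

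*(b) For $0<\epsilon\le1/2$, let $m^*$ be the least dimension of a space with $L_T^{\rm all}\le\epsilon$. There are positive constants $C_1$ and $C_2$, depending only on $\rho$, such that*
$$
C_1\min\{T,\log(1/\epsilon)\}^2\le m^*\le C_2\min\{T,\log(1/\epsilon)\}^2 .
$$

The quadratic size of the enlarged basis is therefore unavoidable as the tolerated loss becomes small.

## 4. Implementation

### 4.1. Number of basis matrices

By Theorem 3(a), the smallest basis with limiting worst-case loss at most $\epsilon$ under stationary covariates has size
$$
m=\Big\lceil\frac{\mu(\sqrt\epsilon)}{\mu(\rho)}\Big\rceil
\le\Big\lceil\frac1{\pi^2}\log\frac{16}{\epsilon}\,\log\frac{16}{1-\rho^2}\Big\rceil. \tag{4.1}
$$
The inequality uses $\mu(k)<\log(4/k)$ and $\mu(k)\mu(\sqrt{1-k^2})=\pi^2/4$ (Anderson, Vamanamurthy, and Vuorinen (1997, Chap. 5)). For $\epsilon<1/9$, Corollary 1(ii) shows that a banded basis needs at least $\log\{1/(9\epsilon)\}/\{4\log(1/\rho)\}$ matrices. As $\rho\to1$, the optimal size is logarithmic in $1/(1-\rho)$ and the banded size is at least linear.

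### 4.2. Algorithm

(i) Choose a tolerance $\epsilon$ and an upper bound $\rho$ for the autoregressive coefficients.

(ii) Compute $m$ from (4.1) and $r_j=r_j(\rho)$ from (3.3).

(iii) Form the matrices (3.1). For short series, nonstationary covariates or subject effects, enlarge them as in Section 3.4.

(iv) Use this one basis for every transformation in the procedure of Bi and Qu (2015).

Only an upper bound is needed in step (i), and (4.1) shows that a cautious bound costs few matrices.

## 5. Numerical Comparison

Table 1 evaluates the formulas of Section 3; no simulation is involved. The first row is the classical Kantorovich bound for least squares (Watson (1955)).

**Table 1.** Limiting worst-case efficiency over transformations and stationary covariates.

| Basis | $\rho=0.5$ | $\rho=0.8$ | $\rho=0.95$ | $\rho=0.99$ |
|---|---|---|---|---|
| Independence | 0.360 | 0.048 | 0.003 | 0.000 |
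| Usual AR-1, three matrices | 0.980 | 0.779 | 0.324 | 0.077 |
| Banded, $m=4$ | 1.000 | 0.971 | 0.655 | 0.208 |
| Optimal, $m=1$ | 0.750 | 0.360 | 0.098 | 0.020 |
| Optimal, $m=2$ | 0.995 | 0.938 | 0.725 | 0.433 |
| Optimal, $m=4$ | 1.000 | 1.000 | 0.994 | 0.958 |

The usual basis is adequate at moderate correlation. At high correlation, which arises when visits are frequent, adding lags helps slowly. Two optimal matrices give a better guarantee than four banded ones at $\rho=0.95$ and $\rho=0.99$.

## 6. Discussion

Under (C1) and (C2), no small basis is exactly right for all transformations of a serially correlated response, but a small basis can be nearly right for all of them. The upper bounds on $L$ use only the form of $V$. They therefore also apply to a correctly specified marginal model whose correlation matrix lies in $\mathcal V$, with $U'$ replaced by the standardized derivative of the mean.

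Our benchmark is the best linear weighting for each transformation, not the semiparametric bound for the central subspace. The lower bounds concern bases fixed in advance, and do not restrict methods that estimate a separate basis for each transformation. We have not determined the exact minimax loss at finite $T$, the dependence on $\rho$ in Theorem 4(b), or the answer for unequally spaced visits.

## Appendix

Throughout, $\kappa=(1+\rho)/(1-\rho)$, so that $\kappa^{-1}\le f_r\le\kappa$ for $r\in[0,\rho]$.

### A.1. Proof of Lemma 1

We have $\mathrm E(Z_te_t)=0$ by the definition of $\gamma$. The residual from the linear regression of $Z_{t'}$ on $Z_t$ is independent of $(Z_t,\zeta_t)$, so $\mathrm E(Z_{t'}e_t)=0$ for all $t'$. Together with (C1), this gives $\mathrm Eg(\gamma)=0$.

Expand $e_t$ in products of Hermite polynomials of the underlying AR-1 sequences, whose coefficients we call $\rho_i$. Mehler's formula writes $V$ as a nonnegative combination of matrices $\Gamma_r$ with $r=\prod_i\rho_i^{n_i}$ and some $n_i\ge1$. Hence $V\in\mathcal V$. If coefficients equal to one are allowed, the only additional term is a multiple of $\mathbf 1\mathbf 1'$.

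By (C1), the cross blocks of $\mathrm E(\dot g)$ and $\mathrm{Var}(g)$ vanish. Their $U$-blocks are $-\mathrm E(UM_jU')$ and $\mathrm E(UM_jVM_{j'}U')$. Let $u=U'c$, and let $w$ range over the vectors $\sum_jM_jU'\lambda_j$ with $\lambda_j\in\mathbb R^{p-d}$. Then
$$
c'\mathcal Ic=\sup_w\mathrm E(2w'u-w'Vw)
=c'\mathcal I^*c-\inf_w\mathrm E\{(w-V^{-1}u)'V(w-V^{-1}u)\}.
$$
Restricting to $w=Mu$ with $M\in\mathcal M$ gives (2.1). This is no restriction when $p=d+1$.

Finally, by Carathéodory's theorem each $V\in\mathcal V$ is a finite mixture. It is realized by $Y_t=Z_t+\zeta_t$ and linear $h$, with $\zeta_t$ a sum of independent AR-1 sequences. Any $R$ is realized by a Gaussian $U$. ∎

### A.2. Proof of Theorem 1

Let $\mathcal T$ be the space of symmetric Toeplitz matrices. Extending the sum that defines $\Gamma_r\Gamma_s$ to all integers and subtracting the two tails gives
$$
\Gamma_r\Gamma_s+\frac{u_ru_s'+Ju_ru_s'J}{1-rs}\in\mathcal T,\qquad 0\le r,s<1. \tag{A.1}
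$$

For nonsingular $R$, zero loss means $V^{-1}\in\mathcal M$. By Vandermonde's determinant, $\Gamma_\rho,\ldots,\Gamma_{\rho^T}$ form a basis of $\mathcal T$. Hence the matrices (2.3) from polynomials of degree at most $T$ fill an open subset of $\mathcal T$.

Suppose their inverses lie in $\mathcal M$. A linear functional vanishing on $\mathcal M$, applied to the adjugate of $V$, is a polynomial vanishing on that open set. It therefore vanishes on $\mathcal T$, and $V^{-1}\in\mathcal M$ for every invertible $V\in\mathcal T$.

Expanding $(I-xA)^{-1}$ in $x$, a device familiar from Jensen (1988), shows that $A,A^2\in\mathcal M$ for all $A\in\mathcal T$. By polarization and (A.1), $N+JNJ\in\mathcal M$ for $N=u_ru_s'+u_su_r'$. The vectors $u_r$ span $\mathbb R^T$, so this holds for every symmetric $N$.

Conversely, every $V\in\mathcal V$ commutes with $J$, and so does $V^{-1}$. The dimension follows by splitting $\mathbb R^T$ into the eigenspaces of $J$, of dimensions $\lceil T/2\rceil$ and $\lfloor T/2\rfloor$. ∎

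### A.3. Two lemmas

The loss does not depend on the scale of $V$. We may therefore take $V=\mathsf T(f)$ with $f=\int f_r\,d\nu$ and $\nu$ a probability measure on $[0,\rho]$.

Let $a_\omega=(e^{i\omega t})_{t=1}^T$, and let $v_\omega$ be $a_\omega$ with its first and last entries set to zero. Define the linear functional
$$
\phi_\omega(M)=T^{-1}\mathrm{Re}(v_\omega^*Ma_\omega).
$$
It vanishes on the corner matrix. The first lemma is a uniform version of the spectral approach of Grenander (1954).

**Lemma A.1.** *(a) Suppose $|f\varphi-1|\le\delta\le1$, $\sum_n|n\hat\varphi_n|\le C_0$ and $\mathsf T(\varphi)\in\mathcal M$. Then $L(\mathcal M;V,R)\le\delta^2+C/T$ for every Toeplitz $R$, where $C$ depends only on $\rho$ and $C_0$.*

*(b) Suppose $c\neq0$ and $\sum_lc_l\phi_{\omega_l}$ vanishes on $\mathcal M$. Then the Toeplitz matrix $R=\sum_l|c_l|\,\mathrm{Re}(a_{\omega_l}a_{\omega_l}^*)$ satisfies*
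$$
L(\mathcal M;V,R)\ge\Delta^2-C/T,\qquad
\Delta=\frac{|\sum_lc_l/f(\omega_l)|}{\sum_l|c_l|/f(\omega_l)},
$$
*where $C$ depends only on $\rho$.*

*Proof.* Drop the subscript $\omega$. Lag $n$ is truncated in at most $|n|$ rows, so
$$
\|\mathsf T(\varphi)a-\varphi(\omega)a\|_1\le\sum_n|n\hat\varphi_n|. \tag{A.2}
$$
In particular, $Va=f(\omega)a+b$ with $\|b\|_1\le C$. Since $\|V^{-1}\|\le\kappa$, the identity $V^{-1}a=(a-V^{-1}b)/f(\omega)$ gives $\|V^{-1}a\|_\infty\le C$. Hence $a^*V^{-1}b=O(1)$, and uniformly in $\omega$ and $\nu$,
$$
a^*V^{-1}a,\quad v^*V^{-1}a,\quad v^*V^{-1}v\quad\text{all equal}\quad T/f(\omega)+O(1). \tag{A.3}
$$

(a) Take $M=\mathsf T(\varphi)$ and $A=M-V^{-1}$. The absolute column sums of $V$ are at most $\kappa$, so (A.2) gives
$$
VAa=\{f(\omega)\varphi(\omega)-1\}a+\tilde b,\qquad\|\tilde b\|_1\le C.
$$
Therefore
$$
a^*AVAa=(VAa)^*V^{-1}(VAa)\le\delta^2a^*V^{-1}a+C.
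$$
Every nonnegative definite Toeplitz $R$ is a positive mixture of the matrices $\mathrm{Re}(a_\omega a_\omega^*)$, and $a^*V^{-1}a\ge T/\kappa$. Integrating proves (a).

(b) Let $M\in\mathcal M$, $A=M-V^{-1}$ and $\Sigma=\sum_l|c_l|/f(\omega_l)$. The Cauchy–Schwarz inequality gives $T^2\phi_\omega(A)^2\le(v^*V^{-1}v)(a^*AVAa)$. By (A.3) and a second application of Cauchy–Schwarz,
$$
\mathrm{tr}(RAVA)\ge\frac{T}{1+C/T}\sum_l|c_l|f(\omega_l)\phi_{\omega_l}(A)^2
\ge\frac{T\{\sum_lc_l\phi_{\omega_l}(A)\}^2}{(1+C/T)\,\Sigma}.
$$
The sum in braces equals $-\sum_lc_l\phi_{\omega_l}(V^{-1})$. By (A.3), its absolute value is at least $(\Delta-C/T)\Sigma$. Also $\mathrm{tr}(RV^{-1})\le T(1+C/T)\Sigma$. Dividing proves (b). ∎

For the second lemma, put $\psi_r=\ell_\rho/\ell_r$ and $z_r=(r+1/r)/2$, with $z_0=\infty$. For $0\le r\le\rho$,
$$
\frac1{\psi_r}=\frac r\rho+\frac{(\rho-r)(1-\rho r)}{\rho\,\ell_\rho}. \tag{A.4}
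$$
Thus $\mathsf T(1/\psi_r)$ is a nonnegative combination of $I$ and $\Gamma_\rho$, and belongs to $\mathcal V$. By (2.3), $1/\psi_r$ is also a uniform limit of symbols obtained in model (2.2) from $h=c_1H_1+c_jH_j$ as $j\to\infty$. The quantity $\Delta$ is continuous under uniform convergence. Any lower bound obtained from Lemma A.1(b) with $f\propto1/\psi_r$ therefore holds for the supremum over these polynomials.

With $y=(z+1/z)/2$, define
$$
N(y)=\frac{\prod_j(z-r_j)^2+\prod_j(1-r_jz)^2}{2z^m}.
$$
The right side is invariant under $z\mapsto1/z$, so $N$ is a polynomial in $y$ of degree $m$. It is positive for $y\ge1$, and $N/D=(\mathcal B+1/\mathcal B)/2$.

On the upper unit semicircle $|\mathcal B|=1$, and $\arg\mathcal B$ increases from $0$ to $m\pi$. Hence $|N/D|\le1$ on $[-1,1]$, and there are points $y_l=\cos\omega_l$, with $1=y_0>\cdots>y_m=-1$, such that
$$
N(y_l)=(-1)^lD(y_l).\quad\text{Also,}\quad \lim_{y\to z_r}D(y)/N(y)=\delta(r)\ \text{ for }0\le r\le\rho. \tag{A.5}
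$$

**Lemma A.2.** *For each $r\in[0,\rho]$, the function $\varphi_r=\psi_r\{1-\delta(r)N/D\}$ lies in $\mathcal G$. For each $f=\int f_r\,d\nu$ there is $\varphi\in\mathcal G$ with $|f\varphi-1|\le\delta$.*

*Proof.* For $r>0$, the polynomial $D-\delta(r)N$ has degree at most $m$ and vanishes at $z_r$. It is therefore divisible by $\ell_r$, and $\varphi_r\in\mathcal G$. The case $r=0$ follows by continuity.

Put $x=z_\rho-y=\ell_\rho/(2\rho)$. Then $f_0=1$, and for $r>0$ the function $f_r$ is a positive multiple of $1/(x+z_r-z_\rho)$. As $r$ ranges over $(0,\rho]$, the shift $z_r-z_\rho$ ranges over $[0,\infty)$. The mixtures $\int f_r\,d\nu$ over finite measures are thus exactly the Stieltjes functions of $x$.

If $f$ is a nonzero Stieltjes function, so is $1/(xf)$ (Schilling, Song, and Vondraček (2012, Theorems 6.2 and 7.3)). Consequently $1/f=\int\psi_r\,d\tilde\nu(r)$ for a finite positive measure $\tilde\nu$ on $[0,\rho]$. Take $\varphi=\int\varphi_r\,d\tilde\nu$. Since $|\varphi_r-\psi_r|\le\delta\psi_r$, we obtain $|\varphi-1/f|\le\delta/f$. ∎

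### A.4. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* The function $\varphi$ in Lemma A.2 is bounded by $2\kappa$ and lies in a fixed finite-dimensional space of smooth functions. Hence $\sum|n\hat\varphi_n|$ is bounded uniformly in $\nu$, and Lemma A.1(a) gives the upper bound.

For the lower bound, let
$$
c_l=\frac{D(y_l)}{\ell_\rho(y_l)\prod_{i\ne l}(y_l-y_i)},\qquad l=0,\ldots,m.
$$
The signs of the $c_l$ alternate. An $m$th divided difference annihilates polynomials of degree below $m$, so $\sum_lc_l\varphi(\omega_l)=0$ on $\mathcal G$. Applying this to $\varphi_r$ and using (A.5),
$$
\Big|\sum_lc_l\psi_r(\omega_l)\Big|=|\delta(r)|\sum_l|c_l|\psi_r(\omega_l).
$$

By (A.2), $\phi_{\omega_l}\{\mathsf T(\varphi)\}=\varphi(\omega_l)+O(1/T)$ for each member of a basis of $\mathcal G$. The limiting $(m+1)\times m$ matrix has rank $m$. Therefore some vector $c+O(1/T)$ satisfies the hypothesis of Lemma A.1(b), with or without the corner matrix. Apply that lemma with $f\propto1/\psi_r$ at a point $r$ where $|\delta(r)|=\delta$. ∎

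*Proof of Corollary 1.* For the banded basis, $|\mathcal B(r)|=r^{m-1}(\rho-r)/(1-\rho r)$. When $m=2$, its maximum is $(1-\sqrt{1-\rho^2})/(1+\sqrt{1-\rho^2})$, which gives (i). In general $\delta\ge|\mathcal B(\rho^2)|\ge\rho^{2m-1}/3$, which gives (ii).

For (iii), the entries of $V$ are $\pi^{-1}\{2\arcsin(\rho^{|t-t'|})-\rho^{|t-t'|}\}$. Thus $f=\sum_{j\text{ odd}}b_jf_{\rho^j}$ with $b_j\asymp j^{-3/2}$. Here and below, the implied constants are absolute.

Put $\eta=1-\rho$ and $\Omega=\eta+\omega$ for $\omega\in[0,\pi]$, so that $x=z_\rho-\cos\omega\asymp\Omega^2$. We have $f_r\asymp(1-r)/\{(1-r)^2+\omega^2\}$ and $1-\rho^j\asymp\min(1,j\eta)$. Hence $f_{\rho^j}\asymp j\eta/\Omega^2$ for $j\le\Omega/\eta$, and $f_{\rho^j}\le C/\Omega$ for larger $j$. Summing gives $f\asymp\eta^{1/2}x^{-3/4}$.

Choose the three frequencies at which $x$ equals $x_0=z_\rho-1$, $x_2=z_\rho+1$ and $x_1=x_0^{3/4}x_2^{1/4}$. Take $c=(x_1-x_2,\ x_2-x_0,\ x_0-x_1)$. This vector annihilates affine functions of $x$, so the hypothesis of Lemma A.1(b) holds for the usual AR-1 basis.

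Let $\vartheta$ be the ratio of the negative part of $\sum_lc_l/f(\omega_l)$ to its positive part. Since $x_0/x_2=\kappa^{-2}$,
$$
\vartheta\le C\{(x_0/x_1)^{3/4}+(x_1/x_2)^{1/4}\}=2C\kappa^{-3/8}.
$$
Finally, $1-\Delta^2=4\vartheta/(1+\vartheta)^2\le4\vartheta$. ∎

### A.5. Proof of Theorem 3

*Step 1: the extremal product.* Fix $k\in(0,1)$ and let $\mathcal B$ have the zeros $r_j(k)$. Write $K=K(k)$ and $K'=K(\sqrt{1-k^2})$, and define $\lambda$ by $\mu(\lambda)=2m\mu(k)$. Jacobi's transformation of order $2m$ (Akhiezer (1990)) reads
$$
\mathcal B\{k\,\mathrm{sn}^2(u;k)\}=\pm\sqrt\lambda\ \mathrm{cd}\{2mK(\lambda)u/K;\lambda\}.
$$
Indeed, both sides have periods $2K$ and $2iK'$. Both have simple zeros at the odd multiples of $K/(2m)$, and simple poles at these points shifted by $iK'$. Their ratio is therefore constant. The constant is $\pm1$, because the shift $u\mapsto u+iK'$ sends each side to its reciprocal.

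It follows that $|\mathcal B|\le\sqrt\lambda$ on $[0,k]$. At the points $s_j=k\,\mathrm{sn}^2(jK/m;k)$, $j=0,\ldots,m$, which interlace the zeros, $\mathcal B(s_j)=(-1)^{m-j}\sqrt\lambda$. Landen's identity $\mu\{2\sqrt\lambda/(1+\lambda)\}=\mu(\lambda)/2$ now gives
$$
|\delta(r)|\le\delta_m(k)\ \text{ on }[0,k],\qquad \delta(s_j)=(-1)^{m-j}\delta_m(k).
$$

For (a), take $k=\rho$. For (b), note that $r_m(k)$ is continuous and less than $k$. It tends to one as $k\to1$, since $r_m(k)\ge k\,\mathrm{sn}^2(K/2;k)=k/(1+\sqrt{1-k^2})$. So $\tilde\rho$ exists, and we take $k=\tilde\rho$. In both cases the zeros lie in $(0,\rho]$ and $s_0=0$, so $\delta=\delta_m(k)$. Theorem 2 gives the attainment claims.

*Step 2: the lower bound in (a).* Let $\omega_l$ and $y_l$ be the points in (A.5) for this $\mathcal B$. The $m+1$ functionals $\phi_{\omega_l}$ are linearly dependent on $\mathcal M$, so some $c\ne0$ satisfies the hypothesis of Lemma A.1(b). Put
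$$
S_j=\sum_lc_l\psi_{s_j}(\omega_l),\qquad \bar S_j=\sum_l|c_l|\psi_{s_j}(\omega_l).
$$
By (A.4) and Lemma A.1(b), it suffices to show that
$$
|S_j|\ge\delta\,\bar S_j\quad\text{for some }j. \tag{A.6}
$$

Let $\Pi=\prod_{j=0}^m\ell_{s_j}$, which has degree $m$ because $\ell_0=1$. Every polynomial $P$ of degree at most $m$ has the expansion
$$
\frac P\Pi=\sum_{j=0}^m\frac{\alpha_j(P)}{\ell_{s_j}},\qquad
\alpha_j(P)=\lim_{y\to z_{s_j}}\frac{P(y)\ell_{s_j}(y)}{\Pi(y)}.
$$
Near $z_{s_j}$, the factor $\ell_{s_i}$ with $i\neq j$ is negative exactly when $i>j$. Hence $\alpha_j(N)=(-1)^{m-j}w_j$ with $w_j>0$. By (A.5), $\alpha_j(D)=\delta(s_j)\alpha_j(N)=\delta w_j$.

Now let $P$ interpolate the values $\mathrm{sign}(c_l)D(y_l)$ at the points $y_l$. For $y>1$, the $l$th Lagrange polynomial for these nodes has sign $(-1)^l$, as does $N(y_l)$. Hence $|P(y)|\le N(y)$ for $y>1$, and $|\alpha_j(P)|\le w_j$. Therefore
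$$
\delta\sum_jw_j\bar S_j
=\sum_l|c_l|\frac{\ell_\rho D}{\Pi}(y_l)
=\sum_lc_l\frac{\ell_\rho P}{\Pi}(y_l)
=\sum_j\alpha_j(P)S_j
\le\sum_jw_j|S_j|, \tag{A.7}
$$
which proves (A.6).

*Step 3: the lower bound in (b).* Here $s_0,\ldots,s_{m-1}<\rho$. Replace $s_m$ by $\rho=r_m(\tilde\rho)$ and repeat Step 2. Now $\delta(s_m)=0$, so $\alpha_m(D)=0$ and the term $j=m$ is absent from the left side of (A.7).

We may assume $T\ge3$ by enlarging $C$. Since $I\in\mathcal M$ and $\phi_\omega(I)=1-2/T$ for every $\omega$, we have $S_m=\sum_lc_l=0$. The term $j=m$ is thus absent from the right side too, and (A.6) holds for some $j<m$. ∎

### A.6. Proof of Theorem 4

(a) Let $V=\mathsf T(f)+\tau\mathbf 1\mathbf 1'$, and take $\varphi>0$ from Lemma A.2. Put $\tilde V=\mathsf T(1/\varphi)+\tau\mathbf 1\mathbf 1'$ and $M=\tilde V^{-1}$. Then $(1-\delta)\tilde V\le V\le(1+\delta)\tilde V$, so the eigenvalues of $V^{1/2}MV^{1/2}$ lie in $[1-\delta,1+\delta]$. This gives
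$$
(M-V^{-1})V(M-V^{-1})\le\delta^2V^{-1}.
$$
It remains to show that $M$ lies in the enlarged span.

Let $\Psi$ be the operator on $\ell^2(\mathbb Z)$ with entries $\hat\varphi_{t-t'}$. It is bounded and positive definite, and its inverse has symbol $1/\varphi$. Partition the indices into $\{1,\ldots,T\}$, labeled 1, and the rest, labeled 2. The Schur complement formula gives
$$
\mathsf T(1/\varphi)^{-1}=\mathsf T(\varphi)-H,\qquad H=\Psi_{12}\Psi_{22}^{-1}\Psi_{21}.
$$
For $n\ne0$, $\hat\varphi_n$ is a fixed linear combination of the $r_j^{|n|}$. The columns of $\Psi_{12}$, and hence of $H$, therefore lie in the span of the $u_j^\pm$. Since $H$ is symmetric and commutes with $J$, it is a combination of symmetric products of the $u_j^+$ and symmetric products of the $u_j^-$.

Summing geometric tails shows that $\mathsf T(\varphi)\mathbf 1$ lies in the span of $\mathbf 1$ and the $u_j^+$. Hence so does $w=\mathsf T(1/\varphi)^{-1}\mathbf 1$. By the Sherman–Morrison formula, $M$ differs from $\mathsf T(1/\varphi)^{-1}$ by a multiple of $ww'$, so it lies in the enlarged span.

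(b) The upper bound follows from Theorem 1 and from part (a), with $m$ given by (4.1) and $r_j=r_j(\rho)$.

For the lower bound, suppose $L_T^{\rm all}(\mathcal M)\le\epsilon$ and $\dim\mathcal M<k(k-1)/2$ for some $k\le T$. Write $A_{[k]}$ for the leading $k\times k$ block of $A$. The leading blocks of $\mathcal M+\mathcal T$ span fewer than $k(k+1)/2$ dimensions. So there is a symmetric $k\times k$ matrix $\Phi$ of Frobenius norm one such that $\chi(A)=\mathrm{tr}(\Phi A_{[k]})$ vanishes on $\mathcal M+\mathcal T$. Note that $|\chi(A)|\le\|A_{[k]}\|_F\le\sqrt k\|A\|$.

Take $r,s\in[0,\rho]$, and let $A$ be $\Gamma_r$, $\Gamma_s$ or $\Gamma_r+\Gamma_s$. For $x>0$, the matrix $V=I+xA$ belongs to $\mathcal V$ and satisfies $V\ge I$. With $R=\mathrm{diag}(I_k,0)$, the bound $L\le\epsilon$ provides $M\in\mathcal M$ with $\|(M-V^{-1})_{[k]}\|_F^2\le k\epsilon$. Hence $|\chi(V^{-1})|\le\sqrt{k\epsilon}$.

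Now use $V^{-1}=I-xA+x^2A^2-x^3A^3V^{-1}$, together with $\chi(I)=\chi(A)=0$ and $\|A\|\le2\kappa$. The choice $x=\epsilon^{1/6}$ gives
$$
|\chi(A^2)|\le9\kappa^3\sqrt k\,\epsilon^{1/6}.
$$
The first $k$ entries of $Ju_r$ are at most $\rho^{T-k}$. Polarization and (A.1) therefore yield
$$
\Big|\sum_{t,t'=1}^k\Phi_{tt'}r^ts^{t'}\Big|\le14\kappa^3\sqrt k\,\epsilon^{1/6}+k\rho^{2(T-k)}\qquad\text{for all }r,s\in[0,\rho].
$$

By Bernstein's growth bound and Cauchy's estimates, the coefficients of a polynomial of degree at most $k$ are at most $C^k$ times its maximum modulus on $[0,\rho]$, where $C$ depends only on $\rho$. Apply this in each variable and use $\max|\Phi_{tt'}|\ge1/k$. We obtain
$$
1\le C_3^k(\epsilon^{1/6}+\rho^{2T}),
$$
with $C_3$ depending only on $\rho$. This is impossible if $1\le k\le c\min\{T,\log(1/\epsilon)\}$ for a sufficiently small $c=c(\rho)\le1$. Thus $m^*\ge k(k-1)/2$ for every such $k$. Since also $m^*\ge1$, the lower bound follows. ∎
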